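# Thresholds for detecting the GOE–GUE crossover from the spacing ratios of a single spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crossover from the Gaussian orthogonal ensemble (GOE) to the Gaussian unitary ensemble (GUE) is often followed through the distribution of one ratio of consecutive level spacings. For $N\times N$ matrices, this distribution changes when the symmetry-breaking parameter $\lambda$ is of order $N^{-1/2}$. We ask what the $N-2$ ratios of a single spectrum reveal jointly. For the Gaussian Pandey–Mehta model with $N\to\infty$, we prove that their joint law leaves the GOE at $\lambda\sim1/N$ and reaches the GUE only at $\lambda\sim1$. In between, one spectrum can be told apart from both invariant ensembles with vanishing error. At each threshold we obtain the limiting likelihood ratio, total variation distance, and symmetrized Kullback–Leibler divergence. The first limit is a product of error functions over a Poisson process, and the second is an infinite product of Gaussian likelihood ratios. We also evaluate the chi-square distance of the rescaled spectrum from the GUE for every $N$. Its limit is given by Euler's generating function for partitions, and a similar identity holds for the Laguerre crossover.

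## I. Introduction

Random matrix theory relates the level fluctuations of a chaotic quantum system to its symmetries [1]. Spinless systems with time-reversal invariance are modeled by the GOE, and those without it by the GUE. A partial violation is described by the interpolating ensemble of Pandey and Mehta [2]. It was recognized early that a weak violation mainly affects small spacings [3], and French *et al.* used the crossover to bound time-reversal violation in nuclei [4]. In such applications the number of levels is limited, so it matters how weak a violation one spectrum can reveal.

The ratio of consecutive spacings, introduced by Oganesyan and Huse [5], is a convenient statistic because it needs no unfolding. Atas *et al.* obtained its distribution, and joint densities of several ratios, for small matrices of the invariant classes [6]. Sarkar, Kothiyal, and Kumar solved the $3\times3$ case of the GOE–GUE crossover [7]. For large matrices, they computed numerically the symmetrized Kullback–Leibler divergence (KLD) of the ratio histogram from the two invariant curves. By this measure the crossover is nearly over at $\sqrt N\lambda\approx1.5$.

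The scale $N^{-1/2}$ governs the bulk correlations [2], and Eisley and Zhang have recently proved universality of the gap statistics on it [8]. Other observables relax more slowly, as shown by He for mesoscopic linear statistics [9] and by Campbell for the counting function [10]. These works concern chosen observables, so they do not limit what the best observable can detect. Distances between entire eigenvalue laws have been studied for spiked models [11] and for Dyson's Brownian motion from deterministic initial data [12]. We know of no corresponding result for the symmetry crossover.

In this paper, we apply the divergence used in Ref. [7] to the joint law of all the ratios in the Gaussian model. We prove that this law is asymptotically indistinguishable from that of the GOE if and only if $N\lambda\to0$, and from that of the GUE if and only if $\lambda\to\infty$. It is perfectly distinguishable from the GOE if and only if $N\lambda\to\infty$, and from the GUE if and only if $\lambda\to0$. We solve both critical regimes. In particular, the KLD from the GOE tends to approximately $0.141c^2$ when $N\lambda\to c$.

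At the orthogonal end we build on the nonintersecting-path representation of Katori and Tanemura [13] and on the work of Feng, Tian, and Wei on small GOE gaps [14]. At the unitary end we use the second-moment matching argument developed for random regular graphs [15], which Banerjee and Ma adapted to spiked matrices [16].

Section II defines the model and the distances. Section III contains exact results for finite $N$. Sections IV and V treat the onset and the completion of the crossover. Section VI concerns the Laguerre ensemble, and Sec. VII gives a summary.

## II. Matrix model and measures of distinguishability

We consider

$$
H=\frac{H_1+\lambda H_2}{\sqrt{1+\lambda^2}}=\sqrt{1-\alpha^2}\,H_1+\alpha H_2,\qquad \alpha=\frac{\lambda}{\sqrt{1+\lambda^2}}. \tag{1}
$$

Here $H_1$ is real symmetric and $H_2$ is complex Hermitian. They are independent, have size $N\ge3$, and have densities proportional to $\exp(-\operatorname{tr}H_\beta^2/2)$. This is the model of Ref. [7] with $v^2=1/2$. The parameter $\lambda$ may depend on $N$.

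We write $P_\lambda$ and $E_\lambda$ for probability and expectation, so that $P_0$ is the GOE and $P_\infty$ is the GUE. The eigenvalues are $x_1<\dots<x_N$, the spacings are $s_i=x_{i+1}-x_i$, and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. The observed quantity is the ratio sequence

$$
\mathbf r=(s_2/s_1,\dots,s_{N-1}/s_{N-2}).
$$

Let $R_0$ be the density of $\mathbf r$ under $P_\lambda$ divided by its density under $P_0$. The total variation distance and the symmetrized KLD are

$$
d_{\rm GOE}=\tfrac12E_0|R_0-1|,\qquad D_{\rm GOE}=E_0[(R_0-1)\ln R_0]. \tag{2}
$$

We define $R_\infty$, $d_{\rm GUE}$, and $D_{\rm GUE}$ in the same way relative to $P_\infty$. Among all tests based on $\mathbf r$, the smallest possible sum of the two error probabilities is $1-d$.

Let $\bar x$ and $\varsigma^2$ be the empirical mean and variance of the eigenvalues. Knowing $\mathbf r$ is equivalent to knowing the standardized levels $\hat x_i=(x_i-\bar x)/\varsigma$. If we put $\theta=\sqrt{N/2}/\varsigma$, the numbers $\theta s_i$ are therefore functions of $\mathbf r$. The variable $N\varsigma^2=\operatorname{tr}H^2-(\operatorname{tr}H)^2/N$ has mean $N^2(1+\alpha^2)/2+O(N)$ and variance at most $2N^2$. Hence, uniformly in $\lambda$,

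$$
\theta\sqrt{1+\alpha^2}\to1\quad\text{in }P_\lambda\text{-probability}. \tag{3}
$$

Below, $\Rightarrow$ denotes convergence in distribution as $N\to\infty$.

## III. Exact results for $N$-dimensional Gaussian matrices

In this section $0<\lambda<\infty$.

### A. Comparison with the GOE

Put $b=\sqrt{1-\alpha^2}$, and let $\varphi$ be the centered normal density of variance $\alpha^2$. Given the eigenvalues $y$ of $H_1$, the Harish-Chandra–Itzykson–Zuber formula gives the density of $x$ as $\Delta(x)\det[\varphi(x_i-by_j)]/\Delta(by)$. We multiply by the GOE density $p_0(y)\propto\Delta(y)e^{-|y|^2/2}$ and use

$$
e^{-y_j^2/2}\varphi(x_i-by_j)=e^{-x_i^2/2}\varphi(y_j-bx_i).
$$

The eigenvalue density becomes

$$
p_\lambda(x)=b^{-N(N-1)/2}\,p_0(x)\int_{y_1<\dots<y_N}\det[\varphi(y_j-bx_i)]\,dy .
$$

By the Karlin–McGregor formula, the integral is the probability that independent standard Brownian motions started at the points $bx_i$ do not meet before time $\alpha^2$. After rescaling, we obtain

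$$
L(x):=\frac{p_\lambda(x)}{p_0(x)}=(1+\lambda^2)^{N(N-1)/4}\,Q(x), \tag{4}
$$

where $Q(x)$ is the probability that the motions $x_i+B_i(t)$ do not meet before time $\lambda^2$. This is the Pandey–Mehta density in the form found in Ref. [13]. For $N=3$, $Q$ is the combination of three error functions that appears in Ref. [7].

The useful feature of Eq. (4) is that $Q\le1$. The total variation distance of the spectra equals $E_\lambda(1-1/L)_+$, and passing to $\mathbf r$ cannot increase it. Therefore

$$
E_0Q=(1+\lambda^2)^{-N(N-1)/4},\qquad d_{\rm GOE}\le1-(1+\lambda^2)^{-N(N-1)/4}. \tag{5}
$$

We next bound $Q$ in terms of the scaled spacings $u_i=s_i/(2\lambda)$. No collision occurs exactly when $B_i(t)-B_{i+1}(t)<s_i$ for all $i$ and all $t\le\lambda^2$. For one $i$, this has probability $\operatorname{erf}(u_i)$. The processes belonging to different $i$ have nonpositive covariances.

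Slepian's inequality [17] states that raising the covariances of a centered Gaussian vector, at fixed variances, cannot lower the probability that all its components stay below given levels. We compare with independent processes on finite time grids and refine the grids. This gives

$$
Q(x)\le\prod_{i=1}^{N-1}\operatorname{erf}(u_i). \tag{6}
$$

For a lower bound, define

$$
m_i=\frac{x_i+x_{i+1}}2,\qquad \Sigma_i=\sum_{j\ne i,i+1}\frac1{(m_i-x_j)^2}.
$$

The particles cannot collide if each stays between the two neighboring midpoints. Thus $Q\ge\prod_{i=1}^Nh(u_{i-1},u_i)$, where $u_0=u_N=\infty$ and $h(u,u')$ is the probability that a Brownian motion stays in $(-u,u')$ for unit time.

By symmetry, take $u\le u'$. If $u\ge2$, then $1-h\le2e^{-u^2/2}$, so $-\ln h\le4e^{-u^2/2}$. If $u<2$, we shorten the interval on the right to length $l=\min(u+u',4)$. Stopping the martingale $e^{\pi^2t/(2l^2)}\sin[\pi(B(t)+u)/l]$ gives

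$$
h\ge e^{-\pi^2/(2l^2)}\sin(\pi u/l)\ge\frac u2\exp\Big(-1-\frac{\pi^2}{2(u+u')^2}\Big).
$$

When the smaller argument is $u_k$, the length $2\lambda(u+u')$ is at least the distance from $m_k$ to the third level involved. Each $k$ occurs for at most two particles, with different third levels. Consequently,

$$
-\ln Q\le2\sum_k\psi(u_k)+2\pi^2\lambda^2\sum_k\Sigma_k\,\mathbf 1\{s_k<4\lambda\}, \tag{7}
$$

where $\psi(u)=1+\ln(2/u)$ for $u<2$ and $\psi(u)=4e^{-u^2/2}$ for $u\ge2$.

### B. Comparison with the GUE

We rescale the matrix, which leaves $\mathbf r$ unchanged, and introduce a new parameter:

$$
X=\frac{H}{\sqrt{N(1+\alpha^2)/2}},\qquad \tau=\frac{1-\alpha^2}{1+\alpha^2}=\frac1{1+2\lambda^2}. \tag{8}
$$

Give the Hermitian matrices the real inner product $N\operatorname{tr}(XX')$. Then $X$ is a centered Gaussian vector with covariance $I+\tau\mathsf T$, where $\mathsf T$ is transposition. The GUE is the standard Gaussian. If $f_\tau$ is the density of $X$ relative to the GUE, the likelihood ratio of its eigenvalues is the Haar average

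$$
\ell_\tau(X)=\int f_\tau(UXU^\dagger)\,dU .
$$

Suppose $f$ and $f'$ are the relative densities of centered Gaussians with covariances $I+\mathsf A$ and $I+\mathsf B$, where $\|\mathsf A\|,\|\mathsf B\|<1$. Gaussian integration gives $E_\infty[ff']=\det(I-\mathsf{AB})^{-1/2}$, because

$$
(I+\mathsf A)\big[(I+\mathsf A)^{-1}+(I+\mathsf B)^{-1}-I\big](I+\mathsf B)=I-\mathsf{AB}.
$$

For $f=f_\tau(X)$ and $f'=f_\tau(UXU^\dagger)$, the operator $\mathsf{AB}$ is $X\mapsto\tau^2WXW^\dagger$ with $W=U^TU$. The matrix $W$ belongs to the circular orthogonal ensemble (COE). In terms of its eigenvalues $z_j$,

$$
E_\infty\ell_\tau^2=E_{\rm COE}\prod_{j,k=1}^N(1-\tau^2z_j\bar z_k)^{-1/2}. \tag{9}
$$

We evaluate this with zonal polynomials $\mathcal Z_\nu$. They are indexed by partitions $\nu$ with at most $N$ parts and are homogeneous of degree $|\nu|$. In a suitable normalization they obey the following Cauchy identity and orthogonality relation (Ref. [18], Sec. VI.10; see Ref. [19] for their use in circular ensembles):

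$$
\begin{gathered}
\prod_{j,k}(1-z_jz_k')^{-1/2}=\sum_\nu\mathcal Z_\nu(z)\mathcal Z_\nu(z'),\\
E_{\rm COE}\big[\mathcal Z_\nu\overline{\mathcal Z_{\nu'}}\big]=\delta_{\nu\nu'}\,w_N(\nu),\qquad
w_N(\nu)=\prod_{i}\prod_{j=1}^{\nu_i}\frac{N+2j-i-1}{N+2j-i}.
\end{gathered}\tag{10}
$$

The expansion of Eq. (9) in powers of $\tau^2$ converges uniformly in $z$, so we may average it term by term. Each $w_N(\nu)$ increases to $1$ with $N$. With $\mathcal P(q)=\prod_{k\ge1}(1-q^k)^{-1}$, we arrive at

$$
E_\infty\ell_\tau^2=\sum_{\nu}\tau^{2|\nu|}w_N(\nu)\ \nearrow\ \mathcal P(\tau^2)\qquad(N\to\infty). \tag{11}
$$

The left side is one plus the chi-square distance between the two eigenvalue laws. As a check, the sum for $N=1$ is $(1-\tau^2)^{-1/2}$, the value for two normal laws with variance ratio $1+\tau$. The Cauchy–Schwarz inequality now gives, for every $N$,

$$
d_{\rm GUE}\le\tfrac12\sqrt{\mathcal P(\tau^2)-1}. \tag{12}
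$$

## IV. Scaling of $\lambda$ at the onset of the crossover

### A. Small spacings of the GOE

We use two results of Ref. [14]. Theorem 1 there states that, under $P_0$, the points $Ns_i$ converge to a Poisson process on $(0,\infty)$ with intensity $y\,dy/4$. Lemma 1 there gives

$$
\int_{\mathbb R^{N-2}}\!\int_{\mathbb R}q_y(m)^2e^{-m^2}|\Delta(y)|e^{-|y|^2/2}\,dm\,dy=\frac14\int_{\mathbb R^N}|\Delta(x)|e^{-|x|^2/2}dx,
$$

where $q_y(m)=\prod_j(m-y_j)$.

Following that work, we merge two adjacent levels $m\pm s/2$. There are $N(N-1)$ choices for their labels. Every other level $y_j$ lies outside the pair, so $0\le(m-y_j)^2-s^2/4\le(m-y_j)^2$. The pair therefore contributes at most $s\,q_y(m)^2e^{-m^2}$ to the unnormalized density.

Inserting $\Sigma_i$ replaces $q_y^2$ by $q_y'^2-q_yq_y''$. Expansion in Hermite polynomials shows that $\|q'\|^2\le2N\|q\|^2$ in $L^2(e^{-m^2}dm)$ whenever $\deg q\le N$. The insertion thus costs at most a factor $4N$. For every $F\ge0$ we obtain

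$$
E_0\sum_iF(s_i)\le\frac{N^2}4\int_0^\infty\! F(s)s\,ds,\qquad
E_0\sum_iF(s_i)\Sigma_i\le N^3\int_0^\infty\! F(s)s\,ds. \tag{13}
$$

Since $R_0=E_0[L\mid\mathbf r]$ and $(z-1)\ln z$ is convex, Eqs. (7) and (13) imply

$$
D_{\rm GOE}\le E_0[(L-1)\ln L]=E_\lambda\ln Q-E_0\ln Q\le C(N^2\lambda^2+N^3\lambda^4), \tag{14}
$$

with an absolute constant $C$. By Eqs. (5) and (14), both distances from the GOE vanish when $N\lambda\to0$.

### B. The regime $N\lambda\to c$

Let $0<c<\infty$. Under $P_0$, the points $u_i$ converge to a Poisson process $\xi$ with intensity $c^2u\,du$. Suppose $F\ge0$ is piecewise continuous on $(0,\infty)$ and $\int F(u)u\,du<\infty$. Then

$$
\sum_iF(u_i)\Rightarrow\sum_{u\in\xi}F(u). \tag{15}
$$

For compact support this follows from the convergence of the point process, and Eq. (13) controls the remainder. Equation (13) also bounds the upper limit of the means by the mean of the limit. The nonnegative sums in Eq. (15) are therefore uniformly integrable.

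For fixed $a>0$, put $\Psi(a)=\prod_i\operatorname{erf}(au_i)$. Since $\int_0^\infty u\operatorname{erfc}(u)\,du=1/4$, Eq. (15) gives

$$
E_0\Psi(a)\to e^{-c^2/(4a^2)}.
$$

By Eq. (5), $E_0Q$ has the same limit as $E_0\Psi(1)$. But $Q\le\Psi(1)$ by Eq. (6), and hence $E_0|Q-\Psi(1)|\to0$.

To pass to the ratios, we use the monotonicity of $\Psi$. For $0<\eta<1$,

$$
E_0|\Psi(\theta)-\Psi(1)|\le E_0[\Psi(1+\eta)-\Psi(1-\eta)]+P_0(|\theta-1|>\eta).
$$

By Eq. (3), the right side vanishes as $N\to\infty$ and then $\eta\to0$. Thus $E_0|L-e^{c^2/4}\Psi(\theta)|\to0$. Because $\Psi(\theta)$ is a function of $\mathbf r$, conditioning on $\mathbf r$ yields

$$
E_0\Big|R_0-e^{c^2/4}\prod_i\operatorname{erf}\Big(\frac{\theta s_i}{2\lambda}\Big)\Big|\to0. \tag{16}
$$

An asymptotically optimal test therefore rejects the GOE when $e^{c^2/4}\Psi(\theta)>1$. Under $P_0$, both $L$ and $R_0$ converge in distribution to the variable $\Lambda_c$ below, and we obtain

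$$
d_{\rm GOE}\to\tfrac12E|\Lambda_c-1|,\qquad\Lambda_c=e^{c^2/4}\prod_{u\in\xi}\operatorname{erf}(u). \tag{17}
$$

The limit lies strictly between $0$ and $1$, because $\Lambda_c$ is positive, nonconstant, and has mean one.

The KLD also requires control of small values of $L$. In Eq. (7), the first sum is uniformly integrable. By Eq. (13), the second term has mean at most $16\pi^2N^3\lambda^4$, which tends to zero. Since $L$ is bounded above, $(L-1)\ln L$ is uniformly integrable, and its mean tends to $E[(\Lambda_c-1)\ln\Lambda_c]$.

The first inequality in Eq. (14) bounds the upper limit of $D_{\rm GOE}$ by this number. Fatou's lemma, applied to $R_0\Rightarrow\Lambda_c$, gives the matching lower bound. Finally, weighting by $\Lambda_c$ changes the intensity of $\xi$ to $c^2u\operatorname{erf}(u)\,du$. Taking the difference of the two means of $\ln\Lambda_c$, we find, for $N\lambda\to c$,

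$$
D_{\rm GOE}\to\kappa c^2,\qquad\kappa=-\int_0^\infty u\operatorname{erfc}(u)\ln\operatorname{erf}(u)\,du\approx0.141. \tag{18}
$$

### C. The regime $N\lambda\to\infty$

We now construct a test that works however fast $N\lambda$ grows. The matrix density of $H$ is proportional to the average of $\exp[-\operatorname{tr}(H-bH_1)^2/(2\alpha^2)]$ over $H_1$. Weyl's integration formula therefore gives

$$
p_\lambda(x)=\Delta(x)^2e^{-|x|^2/(2\alpha^2)}\Phi(x).
$$

The function $\Phi$ is symmetric. It is also convex, being a positive mixture of exponentials of linear functions.

Fix $i$, and condition on $m_i$ and on the levels other than $x_i,x_{i+1}$. The conditional density of $s_i$ is proportional to $s^2\omega(s)\Phi(s)$, where

$$
\omega(s)=e^{-s^2/(4\alpha^2)}\prod_{j\ne i,i+1}\Big(1-\frac{s^2}{4(m_i-x_j)^2}\Big)^2 .
$$

Along this line $\Phi(s)$ is even and convex, so it is nondecreasing for $s\ge0$.

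Let $\varepsilon\le\delta\le\alpha$, and suppose $\Sigma_i\le\delta^{-2}$. Then every $s\in(0,\delta)$ respects the ordering of the levels, and $1\ge\omega(s)\ge e^{-1/4}(3/4)^2>1/3$ there. Rescaling the integral over $(0,\varepsilon)$ to $(0,\delta)$ gives

$$
P_\lambda(s_i<\varepsilon\mid\cdot)\le3(\varepsilon/\delta)^3P_\lambda(s_i<\delta\mid\cdot). \tag{19}
$$

Let $n$ be the number of spacings below $\delta$. Let $\mathcal E(\varepsilon,\delta,n_*)$ be the event that $n\le n_*$ and that some $i$ has both $s_i<\varepsilon$ and $\Sigma_i\le\delta^{-2}$. Write $n_i$ for the count $n$ with the indices $i-1,i,i+1$ omitted. Both $n_i$ and $\Sigma_i$ are fixed by the conditioning, so

$$
P_\lambda(\mathcal E)\le3(\varepsilon/\delta)^3\sum_iP_\lambda(s_i<\delta,\ n_i\le n_*)\le3(\varepsilon/\delta)^3(n_*+3). \tag{20}
$$

The last step holds because at most $n_*+3$ of the events in the sum can occur together.

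Fix $K>0$ and $J\ge4K$. Let $\widehat{\mathcal E}$ be the event that the dilated spectrum $\theta x$ belongs to $\mathcal E(K/N,J/N,J^{5/2})$. This event depends only on $\mathbf r$. By Eq. (3), we may assume $1/2\le\theta\le2$ at a cost $o(1)$. Then $\widehat{\mathcal E}$ implies $\mathcal E(2K/N,J/(2N),J^{5/2})$. Since $N\alpha\to\infty$, Eq. (20) applies for large $N$, and

$$
\limsup P_\lambda(\widehat{\mathcal E})\le3(4K/J)^3(J^{5/2}+3).
$$

Under $P_0$, some $\theta s_i$ is below $K/N$ with limiting probability $1-e^{-K^2/8}$. Equation (13) and Markov's inequality control the other two requirements. The probability that some $s_i<2K/N$ has $\Sigma_i>N^2/(4J^2)$ is at most $8K^2J^2/N$. The probability of more than $J^{5/2}$ spacings below $2J/N$ is at most $1/(2\sqrt J)$. Hence

$$
\liminf P_0(\widehat{\mathcal E})\ge1-e^{-K^2/8}-\frac1{2\sqrt J}.
$$

Letting $J\to\infty$ and then $K\to\infty$, we conclude that

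$$
d_{\rm GOE}\to1\qquad\text{whenever }N\lambda\to\infty. \tag{21}
$$

## V. Scaling of $\lambda$ at the completion of the crossover

Equation (12) shows that $d_{\rm GUE}\to0$ when $\lambda\to\infty$. We now suppose that $\lambda$ has a finite limit. In limiting formulas, $\tau\in(0,1]$ denotes the corresponding limit of $1/(1+2\lambda^2)$.

### A. Global modes determined by the ratios

Let $\rho$ be the semicircle law on $[-2,2]$, and define polynomials by $C_k(2\cos\phi)=2\cos k\phi$. Put $Y_k=\operatorname{tr}C_k(X)-N\int C_k\,d\rho$. Any finite set of these variables converges to independent normal variables,

$$
Y_k\Rightarrow\mathcal N\big(\mu_k,\;k(1+\tau^k)\big),\qquad
\mu_k=\begin{cases}\tau^{k/2},&k\text{ even},\\0,&k\text{ odd}.\end{cases} \tag{22}
$$

For the GUE and the GOE ($\tau=0,1$), this is Johansson's theorem [20]. The intermediate case is known from the fluctuation theory of Dyson's Brownian motion [21]. We recall the argument in our normalization.

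The process $dX=-X\,dt/2+N^{-1/2}dB$, with Hermitian noise and GOE initial data, has covariance $I+e^{-t}\mathsf T$. The polynomials $V_{k-1}=C_k'/k$ are orthonormal for $\rho$. They satisfy $yV_{k-1}-2V_{k-2}=C_k$ and

$$
\int\frac{V_{k-1}(y)-V_{k-1}(z)}{y-z}\,\rho(dz)=V_{k-2}(y).
$$

Itô's formula then gives $dY_k=-(k/2)Y_k\,dt+N^{-1}G_k\,dt+d\mathcal M_k$, where $G_k$ is a fixed quadratic form in the lower $Y_j$. The martingales have covariations $N^{-1}\operatorname{tr}(C_k'C_l')(X)\,dt$, which tend to $k^2\delta_{kl}\,dt$.

By Wick's rule, the mean and variance of each $\operatorname{tr}X^j$ lie between their GUE and GOE values. The $Y_j$ thus have bounded second moments, and the term containing $G_k$ is negligible. The martingale central limit theorem gives independent Ornstein–Uhlenbeck limits, whose laws at $e^{-t}=\tau$ are those in Eq. (22).

For $k\ge3$, the variable $\hat Y_k=\sum_iC_k(\hat x_i)$ is a function of $\mathbf r$. The eigenvalues of $X$ have empirical mean $Y_1/N$ and variance $1+Y_2/N-Y_1^2/N^2$. A Taylor expansion gives, with errors tending to zero in probability,

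$$
\hat Y_k=Y_k-Y_1\!\int C_k'\,d\rho-\frac{Y_2}2\!\int yC_k'\,d\rho+o(1)=Y_k+o(1). \tag{23}
$$

Both integrals vanish because $V_{k-1}$ is orthogonal to $1$ and $y$. The ratios therefore retain every mode with $k\ge3$.

If $\lambda\to0$, then $\tau=1$. As $N\to\infty$ and then $n\to\infty$, the statistic $n^{-1}\sum_{k=3}^{n+2}\hat Y_k^2/k$ tends to $2$ in the crossover ensemble and to $1$ in the GUE. Hence

$$
d_{\rm GUE}\to1\qquad\text{whenever }\lambda\to0. \tag{24}
$$

### B. The regime of finite $\lambda$

Let $0<\tau<1$. We show that these modes carry all the information in the ratios. Let $\gamma_k$ be the density of the normal law in Eq. (22) relative to $\mathcal N(0,k)$, evaluated at independent variables $\zeta_k\sim\mathcal N(0,k)$. A Gaussian integral gives

$$
E\gamma_k^2=(1-\tau^{2k})^{-1/2}\exp\Big(\frac{\mu_k^2}{k(1-\tau^k)}\Big).
$$

The exponents add up to $\sum_{j\ge1}\tau^{2j}/[2j(1-\tau^{2j})]=\frac12\ln\mathcal P(\tau^2)$. Therefore

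$$
\prod_{k\ge1}E\gamma_k^2=\mathcal P(\tau^2), \tag{25}
$$

which is exactly the limit in Eq. (11). In particular, $\Gamma_\tau=\prod_{k\ge3}\gamma_k$ converges in $L^2$. It is positive, since the $L^2$ norms of $\ln\gamma_k$ decay geometrically.

Take bounded continuous functions $g_1$ and $g_2$, and put $g=g_1(Y_1,Y_2)\,g_2(\hat Y_3,\dots,\hat Y_n)$. Equations (11), (22), (23), and (25) give

$$
E_\infty(\ell_\tau-g)^2=E_\infty\ell_\tau^2-2E_\lambda g+E_\infty g^2\ \to\ E(\gamma_1\gamma_2\Gamma_\tau-g_1g_2)^2,
$$

where $g_1,g_2$ on the right are evaluated at the $\zeta_k$. The right side becomes arbitrarily small when $g_1$ approximates $\gamma_1\gamma_2$ and $g_2$ approximates $\Gamma_\tau$ in $L^2$.

In the GUE, the trace, the norm of the traceless part, and the direction of that part are independent. Hence $(Y_1,Y_2)$ is independent of $\mathbf r$. Conditioning on $\mathbf r$ is an $L^2$ contraction that turns $\ell_\tau$ into $R_\infty$ and $g$ into $(E_\infty g_1)g_2$. Since $E\gamma_1\gamma_2=1$, it follows that $R_\infty\Rightarrow\Gamma_\tau$ under $P_\infty$. The second moments are bounded, so

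$$
d_{\rm GUE}\to\tfrac12E|\Gamma_\tau-1|\in(0,1). \tag{26}
$$

For the KLD we again need to control small likelihood ratios. Let $\mathcal U_t$ be the semigroup of the matrix process in Sec. V A. Borell's reverse hypercontractive inequality [22] implies, for $f>0$ and $0<p<1$, that

$$
E_\infty(\mathcal U_tf)^{-p}\le\frac1{E_\infty f^p}\qquad\text{if }e^{-t}\le\frac{1-p}{1+p}.
$$

We have $\ell_\tau=\mathcal U_t\ell_{\sqrt\tau}$ with $e^{-t}=\sqrt\tau$, so a small $p$ independent of $N$ is admissible. If $E_\infty f=1$, Hölder's inequality gives $1/E_\infty f^p\le(E_\infty f^2)^{1-p}$. Jensen's inequality and Eq. (11) now yield

$$
E_\infty R_\infty^{-p}\le E_\infty\ell_\tau^{-p}\le\mathcal P(\tau)^{1-p}.
$$

Thus $(R_\infty-1)\ln R_\infty$ is uniformly integrable. Its mean tends to $\sum_{k\ge3}E[(\gamma_k-1)\ln\gamma_k]$, a sum of divergences between normal laws. When $\lambda$ has a limit in $(0,\infty)$, we therefore obtain

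$$
D_{\rm GUE}\to\frac12\sum_{k\ge3}\frac{\tau^{2k}}{1+\tau^k}+\sum_{j\ge2}\frac{\tau^{2j}(2+\tau^{2j})}{4j(1+\tau^{2j})}. \tag{27}
$$

This limiting function behaves as $(1-\ln2)/(4\lambda^2)$ for small $\lambda$ and as $1/(64\lambda^8)$ for large $\lambda$.

## VI. Application to the Laguerre ensemble

The calculation of Sec. III B extends to the Wishart crossover considered in Ref. [7]. Let $A=(A_1+\lambda A_2)/\sqrt{1+\lambda^2}$ with $\lambda>0$. Here $A_1$ and $A_2$ are independent real and complex $N\times M$ Ginibre matrices, with $N\le M$ and entries of unit mean square modulus.

Relative to the complex Ginibre ensemble, $A$ has covariance $I+\sigma\mathsf C$, where $\sigma=1/(1+\lambda^2)$ and $\mathsf C$ is complex conjugation. Let $\ell$ be the likelihood ratio of the spectrum of $AA^\dagger$ relative to the Laguerre unitary ensemble (LUE). It is the average of the matrix likelihood ratio over $A\mapsto UAV$, with $U,V$ Haar unitary.

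The operator $\mathsf{AB}$ of Sec. III B is now $A\mapsto\sigma^2(U^TU)A(VV^T)$. It involves two independent COE matrices, with eigenvalues $z_j$ and $z_k'$. The real determinant of $I-\mathsf{AB}$ is $\prod_{j,k}|1-\sigma^2z_jz_k'|^2$. Equation (10) therefore gives

$$
E_{\rm LUE}\,\ell^2=E\Big|\sum_\nu\sigma^{2|\nu|}\mathcal Z_\nu(z)\mathcal Z_\nu(z')\Big|^2=\sum_\nu\sigma^{4|\nu|}w_N(\nu)w_M(\nu), \tag{28}
$$

where $\nu$ has at most $N$ parts. The sum is at most $\mathcal P(\sigma^4)$ and tends to this value as $N\to\infty$, whatever the aspect ratio. In particular, the total variation distance of the ratio sequence from that of the LUE is at most $\frac12\sqrt{\mathcal P(\sigma^4)-1}$ in all dimensions.

## VII. Summary and outlook

We have determined when the spacing ratios of one Gaussian crossover spectrum can be distinguished from those of the invariant ensembles. The limits as $N\to\infty$ are as follows.

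| Regime | $d_{\rm GOE}$ | $d_{\rm GUE}$ |
|---|---|---|
| $N\lambda\to0$ | $0$ | $1$ |
| $N\lambda\to c\in(0,\infty)$ | Eq. (17) | $1$ |
| $N\lambda\to\infty$ and $\lambda\to0$ | $1$ | $1$ |
| $\lambda$ has a limit in $(0,\infty)$ | $1$ | Eq. (26) |
| $\lambda\to\infty$ | $1$ | $0$ |

Every sequence of parameters has a subsequence in one of these regimes, which proves the equivalences stated in the Introduction. The divergences in the two critical regimes are given by Eqs. (18) and (27). The weakest detectable violation is smaller than the usual crossover scale by a factor $\sqrt N$, and at that threshold the smallest spacings carry all the information.

The onset depends only on close pairs of levels, so it is natural to ask whether Eq. (17) also holds, after rescaling $c$, for non-Gaussian ensembles and for the quantum kicked rotor. We have not proved this. Equation (27) involves the global shape of the spectrum, and we expect it to depend on the model. It would also be of interest to find the divergence per level at fixed $\sqrt N\lambda$, which should connect Eqs. (18) and (27).
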